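# A Short Stability Proof for a Position Observer of Interior Permanent Magnet Synchronous Motors under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega, Yi, Vukosavic, Nam and Choi proposed a gradient observer for the flux and position of the interior permanent magnet synchronous motor. They showed it to be globally exponentially stable for bounded signals, limited saliency, a persistently exciting regressor, and small filter bandwidth and adaptation gain. We prove this result by differentiating one explicit quadratic function, without invoking any stability theorem. The proof gives explicit tuning bounds and convergence rates. As in the original proof, the bounds depend on excitation constants that are fixed beforehand. We show that this matters: if the constants may vary freely with the bandwidth, two different motions can satisfy all the assumptions with identical voltages and currents. We also give a condition on the motion under which every sufficiently small bandwidth is admissible.

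*Key words:* Observers; strict Lyapunov functions; persistency of excitation; PMSM.

## 1 Introduction

Operating a permanent magnet synchronous motor without a shaft sensor requires recovering the rotor angle from the stator voltages and currents. In a surface-mount motor the flux lies on a circle of known center and radius, which leads to the gradient observer of [11]. In an *interior* motor (IPMSM) the inductance depends on the unknown angle, and that construction is lost.

Ortega, Yi, Vukosavic, Nam and Choi [12] overcame this difficulty by estimating the active flux [3] from a perturbed linear regression developed in [4,5]. Their main result, Proposition 1 of [12], is the *global exponential stability* (GES) of the resulting observer under persistency of excitation (PE), for small filter bandwidth $\alpha$ and small adaptation gain $\gamma$. The regression is derived with a swapping lemma. The stability proof factors the perturbation, ties $\alpha$ to $\gamma$, and imports from [1] the stability of the unperturbed system and a small-gain expansion of its decay rate. It then rescales time and applies a converse Lyapunov theorem.

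The closest later work is that of Yi, Ortega, Choi and Nam [13], who obtain a simpler analysis for a different observer, augmented with Kreisselmeier filters. They use an invariant manifold and a five-dimensional error system. The regression, the factorization of the perturbation and the positivity of the Kreisselmeier matrix are taken from earlier papers.

The purpose of this note is to give a shorter, self-contained proof for the observer of [12], under the assumptions of that paper. The regression follows from the product rule, and stability from completing squares in the derivative of one quadratic function. Nothing is imported except the existence of Filippov solutions [6].

The tools have precedents. The time-varying weight in our Lyapunov function is the strictification device of Mazenc [10]; see also Maghenem and Loría [9]. The first completion of squares is a continuous-time form of the energy balance of the LMS algorithm [7]. The auxiliary signal in Lemma 1, which is quadratic in the flux, resembles the transformations used in nonlinear Luenberger observers [2]. What we add is a weighting of the flux and filter errors for which these pieces fit together exactly.

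One point of interpretation needs care. The regressor depends on $\alpha$, while the proof in [12] treats its PE constants as given before the tuning bounds are chosen. We prove the result in this sense. Under the other possible reading, where the regressor is only assumed PE for each $\alpha$ with unspecified constants, the statement is false, and we give a counterexample.

Section 2 recalls the model and Section 3 derives the regression. Section 4 contains the main result and its proof. Section 5, which is not needed for that proof, examines the PE condition. Section 6 closes the note.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathbf v,\mathbf i,\lambda\in\mathbb R^2$ | Stator voltage, current and flux, in the stationary frame |
| $\theta$, $\mathbf c(\theta)$ | Rotor angle and $\mathrm{col}(\cos\theta,\sin\theta)$ |
| $R$, $\psi_m>0$ | Stator resistance and magnet flux |
| $L_d,L_q$ | Inductances of the $d$ and $q$ axes |
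| $L_0,\ L_s,\ \ell$ | $L_d-L_q$, $\ (L_d+L_q)/2$, $\ \psi_mL_0$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_\infty$ | Euclidean norm and its supremum over $t\ge0$ |
| $p$ | The operator $d/dt$ |
| $\tilde\lambda,\ \tilde\theta$ | $\hat\lambda-\lambda$, and $\hat\theta-\theta$ reduced to $(-\pi,\pi]$ |

Signals are measurable, states are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

## 2 Model of the IPMSM

The electrical equations of the motor are

$$
\dot\lambda=\mathbf v-R\mathbf i,\qquad 
\lambda=\Big[L_sI_2+\frac{L_0}{2}\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}\Big]\mathbf i+\psi_m\mathbf c(\theta). \tag{1}
$$

Write $\mathbf c=\mathbf c(\theta)$. The matrix in square brackets equals $L_qI_2+L_0\mathbf c\mathbf c^\top$, so the *active flux* is

$$
\mathbf x:=\lambda-L_q\mathbf i=(\psi_m+L_0\mathbf i^\top\mathbf c)\,\mathbf c. \tag{2}
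$$

Hence $\mathbf c^\top(\mathbf x-L_0\mathbf i)=\psi_m$, and therefore

$$
\mathbf x^\top(\mathbf x-L_0\mathbf i)=\psi_m^2+\ell\,\mathbf i^\top\mathbf c. \tag{3}
$$

We keep the standing hypotheses of [12].

**Assumption 1.** At all times, $|L_0\mathbf i|<\psi_m$.

**Assumption 2.** The signals $\mathbf i,\mathbf v,\lambda$ are bounded, and $|\mathbf x|\ge x_{\min}$ for a constant $x_{\min}>0$.

By (2) and Assumption 1, $\mathbf c=\mathbf x/|\mathbf x|$.

## 3 The Regression Equation in State-Space Form

For $\alpha>0$, the observer of [12] uses the measurable signals

$$
\begin{aligned}
\Omega_1&=\frac{\alpha}{p+\alpha}[\mathbf v-R\mathbf i-L_qp\mathbf i],\qquad 
\Omega_2=\Omega_1-L_0\frac{\alpha p}{p+\alpha}[\mathbf i],\\
\Phi&=\Omega_1+\Omega_2,\qquad 
y=L_0\mathbf i_f^\top\Omega_1+\frac1\alpha|\Omega_1|^2+\eta,
\end{aligned}
$$

where $\mathbf i_f=\frac{\alpha}{p+\alpha}[\mathbf i]$ and $\eta=\frac1{p+\alpha}[\Omega_1^\top\Omega_2]$. These filters are realized by

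$$
\begin{aligned}
\dot\zeta&=\mathbf v-R\mathbf i-\Omega_1, & \Omega_1&=\alpha(\zeta-L_q\mathbf i),\\
\tfrac{d}{dt}\mathbf i_f&=\alpha(\mathbf i-\mathbf i_f), & \Omega_2&=\Omega_1-\alpha L_0(\mathbf i-\mathbf i_f),\\
\dot\eta&=-\alpha\eta+\Omega_1^\top\Omega_2 .
\end{aligned} \tag{4}
$$

The initial state of (4) is arbitrary but fixed. The next lemma is the regression of [5,12], in a form that includes the filter transients.

**Lemma 1.** *Along any solution of (1) and (4) there is a scalar signal $n$ such that*

$$
y=\Phi^\top\mathbf x-\dot n,\qquad \dot n=\alpha(\ell\,\mathbf i^\top\mathbf c-n). \tag{5}
$$

*Under Assumption 2, $|\Phi|\le\alpha M$ with a constant $M$ independent of $\alpha$.*

**Proof.** Put $a:=\lambda-\zeta$ and $b:=a-L_0\mathbf i_f$. By (1) and (4),

$$
\dot a=\Omega_1=\alpha(\mathbf x-a),\qquad \dot b=\Omega_2=\alpha(\mathbf x-L_0\mathbf i-b). \tag{6}
$$

Define

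$$
n:=a^\top b+\eta/\alpha-\psi_m^2. \tag{7}
$$

The product rule gives

$$
\dot n=\Omega_1^\top b+\Omega_2^\top a+\tfrac1\alpha\Omega_1^\top\Omega_2-\eta .
$$

Substituting $\mathbf x=a+\Omega_1/\alpha$ in $\Phi^\top\mathbf x-y$ gives the same expression. Moreover, by (6) and (3),

$$
n+\frac{\dot n}{\alpha}=\Big(a+\frac{\Omega_1}\alpha\Big)^{\!\top}\Big(b+\frac{\Omega_2}\alpha\Big)-\psi_m^2=\mathbf x^\top(\mathbf x-L_0\mathbf i)-\psi_m^2=\ell\,\mathbf i^\top\mathbf c .
$$

This proves (5). Adding the two equations in (6) yields

$$
\Phi=\dot\xi_f=\alpha(\xi-\xi_f),\qquad \xi:=2\mathbf x-L_0\mathbf i,\quad \xi_f:=a+b. \tag{8}
$$

Thus $\xi_f(t)$ is a weighted average of $\xi_f(0)$ and past values of $\xi$, and we may take $M:=2\max\{|\xi_f(0)|,\|\xi\|_\infty\}$. ∎

## 4 Main Result

The last hypothesis of [12] is PE of the regressor, with constants $T,\delta>0$.

**Assumption 3.** For every $t\ge0$, $\displaystyle\int_t^{t+T}\Phi(s)\Phi^\top(s)\,ds\ge\delta I_2$.

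Let $\hat n$ be the state of the filter $\ell\frac{\alpha p}{p+\alpha}[\mathbf i^\top\sigma(\hat{\mathbf x})]$ in the observer of [12]. That observer then reads

$$
\begin{aligned}
\dot{\hat\lambda}&=\mathbf v-R\mathbf i+\gamma\Phi\big(y-\Phi^\top\hat{\mathbf x}+\dot{\hat n}\big), &
\hat{\mathbf x}&=\hat\lambda-L_q\mathbf i,\\
\dot{\hat n}&=\alpha\big(\ell\,\mathbf i^\top\sigma(\hat{\mathbf x})-\hat n\big), &
\hat\theta&=\operatorname{atan2}(\hat{\mathbf x}_2,\hat{\mathbf x}_1),
\end{aligned} \tag{9}
$$

where $\sigma(\hat{\mathbf x})=\hat{\mathbf x}/|\hat{\mathbf x}|$ if $|\hat{\mathbf x}|\ge\epsilon$, and $\sigma(\hat{\mathbf x})=0$ otherwise.

As in [12], solutions are understood in the sense of Filippov. Since (9) is affine in $\sigma$, this means that on the circle $|\hat{\mathbf x}|=\epsilon$ the value of $\sigma$ may be any point of the segment from $0$ to $\hat{\mathbf x}/\epsilon$. The right-hand side is measurable and grows at most linearly in the state, so solutions exist on $[0,\infty)$ [6]. We write $z:=\hat n-n$.

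**Proposition 1.** *Let Assumptions 1 and 2 hold. Fix $T,\delta>0$ and $\epsilon\in(0,x_{\min})$, and set*

$$
k:=|\ell|\,\|\mathbf i\|_\infty\max\Big\{\frac2{x_{\min}},\frac1{x_{\min}-\epsilon}\Big\},\qquad
\mu(\alpha,\gamma):=\frac\delta T-\alpha^2k^2-\frac{\gamma^2T^2(\alpha M)^6}{4}.
$$

*Take any $\gamma_{\max}>0$, and then $\alpha_{\max}>0$ so small that $\mu(\alpha_{\max},\gamma_{\max})>0$. If $0<\alpha\le\alpha_{\max}$, $0<\gamma\le\gamma_{\max}$, and $\Phi$ satisfies Assumption 3 with the constants $T,\delta$, then every solution of (9) obeys, for all $t\ge0$,*

$$
|\tilde\lambda(t)|^2+\alpha\gamma z(t)^2\le4e^{-\rho t}\big(|\tilde\lambda(0)|^2+\alpha\gamma z(0)^2\big),\qquad 
|\tilde\theta(t)|\le\frac{\pi}{x_{\min}}|\tilde\lambda(t)|, \tag{10}
$$

*where $\rho:=\min\{\alpha,\gamma\mu(\alpha,\gamma)\}>0$. Both estimation errors therefore vanish exponentially. When the filter transient is neglected, that is, when $z(0)=0$,*

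$$
|\tilde\lambda(t)|\le2e^{-\rho t/2}|\tilde\lambda(0)|. \tag{11}
$$

**Caveat.** In [12] the regression is written $y=\Phi^\top\mathbf x-\ell\frac{\alpha p}{p+\alpha}[\mathbf i^\top\mathbf c]+\epsilon_t$, and the transient $\epsilon_t$ is discarded. With this filter initialized like its copy in (9), equation (5) gives $\epsilon_t=-\alpha z(0)e^{-\alpha t}$. Discarding it thus amounts to $z(0)=0$, and (11) is the estimate asserted in [12]. Estimate (10) does not need this convention.

**Proof.** *Step 1: error equations.* Since $\hat{\mathbf x}-\mathbf x=\tilde\lambda$, equations (1), (5) and (9) give

$$
\dot{\tilde\lambda}=-\gamma\Phi r,\qquad r:=\Phi^\top\tilde\lambda-\dot z,\qquad \dot z+\alpha z=\alpha w, \tag{12}
$$

with $w:=\ell\,\mathbf i^\top(\sigma(\hat{\mathbf x})-\mathbf c)$. For $\hat{\mathbf x}\ne0$, adding and subtracting $\hat{\mathbf x}/|\mathbf x|$ shows that

$$
\Big|\frac{\hat{\mathbf x}}{|\hat{\mathbf x}|}-\mathbf c\Big|\le\frac{\big||\mathbf x|-|\hat{\mathbf x}|\big|+|\tilde\lambda|}{|\mathbf x|}\le\frac{2|\tilde\lambda|}{x_{\min}}. \tag{13}
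$$

For $|\hat{\mathbf x}|\le\epsilon$ we have $|0-\mathbf c|=1\le|\tilde\lambda|/(x_{\min}-\epsilon)$. On the circle $|\hat{\mathbf x}|=\epsilon$ both bounds apply, so convexity covers the Filippov values of $\sigma$. In all cases,

$$
|w|\le k|\tilde\lambda| .
$$

An arc of the unit circle of length at most $\pi$ is at most $\pi/2$ times its chord, so (13) also gives the angle bound in (10). If $\hat{\mathbf x}=0$, that bound holds for any value of $\hat\theta$, because $|\tilde\lambda|\ge x_{\min}$.

*Step 2: the Lyapunov function.* Define

$$
V:=\tilde\lambda^\top\big(I_2-\gamma P(t)\big)\tilde\lambda+\alpha\gamma z^2,\qquad 
P(t):=\frac1T\int_t^{t+T}(t+T-s)\,\Phi(s)\Phi^\top(s)\,ds .
$$

With $\phi:=\alpha M$, Lemma 1 and Assumption 3 give

$$
0\le P\le\frac{T\phi^2}2I_2,\qquad 
\dot P=\frac1T\int_t^{t+T}\Phi\Phi^\top ds-\Phi\Phi^\top\ge\frac\delta TI_2-\Phi\Phi^\top. \tag{14}
$$

Since $\mu$ is nonincreasing in both arguments, $\mu=\mu(\alpha,\gamma)>0$. Taking traces in Assumption 3 gives $\delta/T\le\phi^2/2$, so $\mu>0$ implies $\gamma T\phi^2/2<1/\sqrt2<3/4$. Hence

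$$
\tfrac14\big(|\tilde\lambda|^2+\alpha\gamma z^2\big)\le V\le|\tilde\lambda|^2+\alpha\gamma z^2 . \tag{15}
$$

*Step 3: its derivative.* By (12) and (14),

$$
\begin{aligned}
\frac{\dot V}{\gamma}
&\le-\frac\delta T|\tilde\lambda|^2+(\Phi^\top\tilde\lambda)^2-2r\,\Phi^\top\tilde\lambda+2\alpha z\dot z+2\gamma r\,\tilde\lambda^\top P\Phi\\
&=-\frac\delta T|\tilde\lambda|^2+\big(\dot z^2+2\alpha z\dot z\big)+\big(2\gamma r\,\tilde\lambda^\top P\Phi-r^2\big)\\
&\le-\frac\delta T|\tilde\lambda|^2+\alpha^2(w^2-z^2)+\gamma^2(\tilde\lambda^\top P\Phi)^2\\
&\le-\mu|\tilde\lambda|^2-\alpha^2z^2 .
\end{aligned}
$$

The second line uses $(\Phi^\top\tilde\lambda-r)^2=\dot z^2$. The third uses $(\dot z+\alpha z)^2=\alpha^2w^2$ and completes the square in $r$. The last uses $|w|\le k|\tilde\lambda|$ and $|P\Phi|\le T\phi^3/2$.

By (15), $\dot V\le-\rho V$. As $V$ is locally absolutely continuous along solutions, $V(t)\le e^{-\rho t}V(0)$. A second use of (15) gives (10), and hence (11). ∎

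## 5 On the Persistence of Excitation Condition

The bound $|\Phi|\le\alpha M$ shows that Assumption 3 forces $\delta/T\le\alpha^2M^2/2$. Along a given motion, therefore, no single pair $(T,\delta)$ serves for all small $\alpha$: lowering the bandwidth weakens the excitation as well as the perturbation. The next result compares the two through the signal $\xi=2(\lambda-L_s\mathbf i)$ of (8), which does not depend on $\alpha$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,x_{\min})$. Suppose there are $T,\nu>0$ such that*

$$
\frac1T\int_t^{t+T}\big(u^\top\xi(s)-\beta\big)^2ds\ge\nu^2 \tag{16}
$$

*for all $t\ge0$, all unit vectors $u$ and all $\beta\in\mathbb R$.*

*(i) For every $\alpha>0$, Assumption 3 holds with this $T$ and $\delta=T\alpha^2\nu^2/(1+\alpha T)^2$.*

*(ii) If $\nu>k$, then for every $\gamma_{\max}>0$ there is $\alpha_{\max}>0$ such that the conclusions of Proposition 1, with $\delta$ as in (i), hold for all $\alpha\in(0,\alpha_{\max}]$ and $\gamma\in(0,\gamma_{\max}]$.*

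**Proof.** By (8),

$$
\xi(s)-\xi_f(t)=\frac1\alpha\Phi(s)+\int_t^s\Phi(\tau)\,d\tau .
$$

Multiply by $u^\top$ and take norms in $L^2[t,t+T]$. Condition (16) and the Cauchy–Schwarz inequality give $\nu\sqrt T\le(1/\alpha+T)\|u^\top\Phi\|_{L^2}$, which is (i). For this $\delta$,

$$
\frac{\mu(\alpha,\gamma_{\max})}{\alpha^2}=\frac{\nu^2}{(1+\alpha T)^2}-k^2-\frac{\gamma_{\max}^2T^2M^6\alpha^4}{4}\;\longrightarrow\;\nu^2-k^2\qquad(\alpha\to0).
$$

If $\nu>k$, Proposition 1 thus applies at each sufficiently small $\alpha$, proving (ii). ∎

As an example, take a constant speed $\dot\theta\ne0$ and a current that is constant in the rotor frame, with $|L_0\mathbf i|\le\psi_m/3$ and $\epsilon\le\psi_m/3$. With $x_{\min}=2\psi_m/3$ we get $k\le\psi_m$. The vector $\xi$ rotates uniformly, and $|\xi|\ge\mathbf c^\top\xi\ge5\psi_m/3$. So (16) holds over one period with $\nu=|\xi|/\sqrt2>\psi_m\ge k$, and (ii) applies.

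Without some such comparison, PE does not suffice, however small $|L_0\mathbf i|$ is. The failure of global observability of the IPMSM is known [8]. The point of the next result is that it can occur under Assumptions 1 and 2 with a PE regressor.

**Proposition 3.** *Let $L_0\ne0$. There are smooth periodic $\mathbf v,\mathbf i$, with $\|L_0\mathbf i\|_\infty$ arbitrarily small, for which (1) has two solutions $(\lambda^{(1)},\theta^{(1)})$ and $(\lambda^{(2)},\theta^{(2)})$ with the following properties.*

*(i) Both satisfy Assumptions 1 and 2, and $|\lambda^{(2)}-\lambda^{(1)}|\equiv\sqrt2\,\psi_m$.*

*(ii) The regressor $\Phi$ is PE for every $\alpha>0$.*

*(iii) Let the motor follow the first solution, and start (4) from zero. For all $\alpha,\gamma>0$ and $\epsilon\in(0,x_{\min})$, the observer (9) has a solution with $z(0)=0$ and $|\tilde\lambda|\equiv\sqrt2\,\psi_m$.*

**Proof.** Let $e_1,e_2$ be the standard basis, $g(t):=\mathbf c(t+\pi/4)$, and $h>0$ small. For $j=1,2$ put

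$$
\mathbf x^{(j)}:=\psi_me_j+hg,
$$

and let $\theta^{(j)}$ be its polar angle. Define $\mathbf i$ by the two linear equations

$$
\mathbf c(\theta^{(j)})^\top L_0\mathbf i=|\mathbf x^{(j)}|-\psi_m,\qquad j=1,2. \tag{17}
$$

Uniformly in $t$, the matrix multiplying $L_0\mathbf i$ is $I_2+O(h)$ and the right-hand side is $hg+O(h^2)$. So $\mathbf i$ is uniquely defined, smooth and periodic, with $L_0\mathbf i=hg+O(h^2)$.

By (17), both fluxes $\lambda^{(j)}:=\mathbf x^{(j)}+L_q\mathbf i$ satisfy (2). They differ by the constant $\psi_m(e_2-e_1)$, so both solve (1) with $\mathbf v:=\dot\lambda^{(1)}+R\mathbf i$. Also $\min_t|\mathbf x^{(j)}|=\psi_m-h$ for both $j$. This proves (i).

Along the first solution, $\xi=2\psi_me_1+hg+O(h^2)$. Hence (16) holds with $T=2\pi$ and $\nu=h/\sqrt2-O(h^2)>0$, and Proposition 2(i) gives (ii).

For (iii), let $n^{(j)}$ be the signal (7) of the $j$-th solution. The signals $y$ and $\Phi$ are common to both solutions, and $|\mathbf x^{(2)}|>\epsilon$. By (5), the pair $(\hat\lambda,\hat n)=(\lambda^{(2)},n^{(2)})$ therefore solves (9).

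It remains to check that $z(0)=0$. Exchanging the two coordinates swaps $\mathbf x^{(1)}(0)$ and $\mathbf x^{(2)}(0)$, so it fixes $\mathbf i(0)$ by uniqueness in (17). Thus $|\lambda^{(1)}(0)|=|\lambda^{(2)}(0)|$, and (7) gives $z(0)=|\lambda^{(2)}(0)|^2-|\lambda^{(1)}(0)|^2=0$. ∎

No estimate computed from $\mathbf v$ and $\mathbf i$ can converge to both fluxes, so the obstruction is not specific to (9). In this example, with $x_{\min}=\psi_m-h$ and $\epsilon\le x_{\min}/2$, we have $k=2h+O(h^2)$ and $\nu/k\to1/(2\sqrt2)$ as $h\to0$. The condition $\nu>k$ in Proposition 2 therefore cannot be relaxed to $\nu>k/3$.

## 6 Concluding Remarks and Future Research

Under Assumptions 1–3, with given PE constants, GES of the observer of [12] follows from one explicit Lyapunov function and the single tuning inequality $\mu(\alpha,\gamma)>0$. The argument covers every $\epsilon\in(0,x_{\min})$, accounts for the filter transients, and does not fix the ratio $\alpha/\gamma$. The freedom to choose $\gamma_{\max}$ does not give arbitrarily fast convergence, since $\alpha_{\max}$ must shrink as $\gamma_{\max}$ grows and the guaranteed rate $\rho$ is at most $\alpha$.

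Two questions are left open.

- The best constant in the condition $\nu>k$ is determined here only to within a factor of three.
- As in [12], only the electrical equations have been used, so the rotor motion is arbitrary. In Proposition 3 the rotor oscillates at the frequency of the current. It would be useful to know which restrictions on the load torque exclude such motions.
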